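# Alignment without learning: Error signs can be exponentially weaker than one bit of timely feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct random target projection (DRTP) avoids waiting for the network output by training hidden units with the label, which reveals the sign of the error in advance. We show that this substitution can have a superexponential cost. We construct a noiseless two-class task with $4d+1$ inputs on which a one-hidden-layer network with bounded activations stays at chance-level cross-entropy, unless its width times its number of examples reaches about $d^{d/3}$ or its output weights have norm above $e^{d^2}$. The bound covers every rule that adds multiples of fresh inputs to a unit's weights, with coefficients depending on the labels, the unit's own pre-activations and the entire past. One such rule is exactly aligned with backpropagation on every example. In contrast, with a suitable initialization and layerwise schedule, polynomial resources suffice for backpropagation, for direct feedback alignment, and for DRTP gated by one mistake bit per example. For noisy full-batch training of tanh networks without hidden biases, we also prove a $d^{\Omega(d)}$ lower bound for DRTP at every depth.

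## 1. Introduction

In backpropagation (BP) [1], a hidden unit needs both the downstream weights and the error on the current example. Feedback alignment [2] and direct feedback alignment (DFA) [3] remove the first requirement. The second, known as *update locking* [4], forces a unit to store its input until the error arrives. Frenkel, Lefebvre and Bol [5] observed that, in classification, the label determines the sign of the error. Their DRTP algorithm therefore sends a fixed random projection of the label to each hidden layer. For linear hidden layers, zero initial weights and one training example, they proved that its modulatory signals lie within 90° of those of BP. They also suggested narrowing the remaining accuracy gap by adapting the learning rates to the errors on recent examples.

Several works bear on how far this approach can go. Baldi and Sadowski [6] argue that deep weights must receive information about the targets, a condition that DRTP meets. Refinetti et al. [7] solve the DRTP dynamics in linear networks and relate alignment to the conditioning of the data. Şimşek et al. [8] show that non-interacting neurons can be attracted to an average of the directions they should learn. Reddy et al. [9] observe a collapse under error-sign feedback and repair it by centering over the minibatch. Wu et al. [10] analyze a collapse in the Forward-Forward algorithm. These results concern particular dynamics and leave room for a better rule of the same kind.

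The closest lower bound is due to Barzilai and Shamir [11]. They show that online gradient descent on the correlation loss, under which neurons do not interact, fails on a periodic target for $\exp(d^\alpha)$ steps, for any $\alpha<1/2$. Their result assumes a small learning rate and a non-degeneracy condition on the gradients. It does not separate labels from errors, since periodic targets with Gaussian inputs are also a standard hard case for error-driven gradient methods [12].

We give such a separation, for a whole class of rules. First, with one hidden layer and fresh examples, every *unlocked three-factor rule* needs $d^{\Omega(d)}$ resources to reduce the cross-entropy appreciably on a certain task. The rule may know all past errors and all downstream weights, and its step sizes are unrestricted. Second, with a suitable initialization and schedule, a single locked update using one bit per example reduces the cost to a polynomial. Third, additional layers do not help DRTP when the tanh units have no biases and the updates are full-batch and slightly noisy. To our knowledge, no superpolynomial separation between timely and delayed error feedback was previously known for three-factor rules.

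The construction draws on several earlier ideas. These are hard periodic targets [12], oscillations that one-dimensional projections cannot see [13], hints planted in the input distribution [14], and feature learning in one large step [14, 15]. The comparison of weights with an isotropic random walk appears in [11]. We handle arbitrary step sizes by embedding this walk in Brownian motion, as in the walk-on-spheres method [16].

## 2. Results

### 2.1. Unlocked three-factor rules may use any information about the past

Labels are denoted by $y\in\{-1,1\}$. A network with $m$ hidden units computes

$$F(x)=c_0+\sum_{j=1}^m c_jf(z_j),\qquad z_j=w_j\cdot x+b_j .$$

Its output is the sigmoid $\sigma(F)$, which is equivalent to a two-class softmax. The output error and the cross-entropy loss are

$$\mathrm{err}=\frac{1+y}{2}-\sigma(F),\qquad J(F)=\mathbb E\log\big(1+e^{-yF(x)}\big).$$

The sign of the error is always $y$. The chance-level predictor $F=0$ has loss $\log2$.

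***Definition.*** At each step, an *unlocked three-factor rule* receives a fresh minibatch $(x^{(i)},y^{(i)})_{i\le n}$ and updates each hidden unit by

$$w_j\leftarrow\alpha_jw_j+\sum_{i=1}^n\delta_{ji}\,x^{(i)}.\tag{1}$$

The scalars $\alpha_j$ and $\delta_{ji}$ are arbitrary measurable functions of the history and of the pairs $(y^{(i)},z_j^{(i)})_{i\le n}$. The history contains all earlier examples and errors, all current parameters and any random seeds. Minibatch sizes are fixed in advance and may vary between steps. Biases and output weights may be updated in any way after each step.

The restriction is that a unit chooses its coefficients without hearing how other units responded to the current inputs, and does not use these inputs again as update directions. DRTP is the case $\alpha_j=1$, $\delta_{ji}=(\eta/n)B_{j,y^{(i)}}f'(z_j^{(i)})$, with fixed random weights $B_{j,\pm}$. Error-sign-based DFA (sDFA) [5] replaces $B_{j,y}$ by $B_jy$. The class also contains weight decay, minibatch centering of the signs [9], and the error-dependent learning rates suggested in [5].

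### 2.2. A direction can be hidden from each unit and still be visible in the output error

The input is $x=(x_0,a,v)$, where $x_0\in\{-1,0,1\}$, $a=(a_1,a_2,a_3)\in(\mathbb R^d)^3$ and $v\in\mathbb R^d$. Under the reference law $\mu$, these three blocks are independent, and $a$ and $v$ are standard Gaussian. The coordinate $x_0$ is zero with probability $p=d^{-6}$ and is otherwise a uniform sign.

For a unit vector $u\in\mathbb R^d$, set

$$\xi=u\cdot v,\qquad h(\xi)=\operatorname{sign}\sin(d^3\xi),$$

$$R(a)=\sum_{i=1}^da_{1i}a_{2i}a_{3i},\qquad \ell=\operatorname{sign}R(a),\qquad \psi=\sin\big(d\,R(a)\big).$$

In the task $D_u$, the label is $y=h(\xi)$, and the density of the input with respect to $\mu$ is

$$q_u=1+\frac1d\,h(\xi)\,\ell+\frac1d\,\psi\sin\xi .\tag{2}$$

Both perturbations have mean zero, and $|q_u-1|\le2/d$.

The label oscillates so quickly that a hidden unit is useful only if it points close to $u$. The first perturbation makes $\ell$ a weak cue for the label, which the output layer can pick up. The second reveals $u$ to any signal correlated with $\psi$. No single pre-activation carries appreciable information about $\psi$. However, $\ell$ is correlated with $\psi$, so the error of a network that predicts $\ell$ reveals $u$.

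### 2.3. With one hidden layer, unlocked rules fail even under perfect alignment

All statements are for sufficiently large $d$. The proofs are given in the Supplementary Notes.

***Theorem 1.*** *Let $u$ be uniform on the unit sphere and independent of the initial weights. Train a one-hidden-layer network with $|f|\le1$ on $D_u$ by any unlocked three-factor rule, using $N$ examples in total, where*

$$m(N+1)\le d^{d/3}.$$

*With probability at least $1-d^{-d/7}$, the following holds at every step. For all biases and all output weights with $\|c\|_1\le e^{d^2}$,*

$$J(F)\ge\log2-\frac2d .$$

*This remains true if the rule is told $u$ after initialization.*

The norm condition holds automatically when the output layer is trained by gradient descent with initial weights and learning rates at most $d^d$. For unbounded activations such as ReLU, the same proof applies under the condition $|c_0|+\sum_j|c_j|\,\mathbb E_\mu|f(z_j)|\le e^{d^2}$.

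***Alignment.*** Consider the rule whose modulatory signal for unit $j$ is $y\,c_jf'(z_j)$. It is unlocked, because $c_j$ is known before the example arrives. The BP signal is

$$\mathrm{err}\cdot c_jf'(z_j)=|\mathrm{err}|\cdot y\,c_jf'(z_j).$$

Whenever they are nonzero, the two signal vectors thus form an angle of exactly 0°, on every example and at every step. Theorem 1 nevertheless applies to this rule. No improvement of the per-example 90° bound of [5] can therefore, by itself, guarantee that a task learnable by BP is learned efficiently.

### 2.4. One timely bit per example reduces the cost to a polynomial

We call *mistake-gated DRTP* the rule that applies the DRTP update only to misclassified examples. It differs from an unlocked rule by one broadcast bit per example. In the three algorithms below, the hidden update is a learning rate times the minibatch average of $g_jf'(z_j)x$, where

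$$g_j^{\rm BP}=c_j\,\mathrm{err},\qquad g_j^{\rm DFA}=B_j\,\mathrm{err},\qquad g_j^{\rm gated}=B_{j,y}\,\mathbf 1[yF(x)\le0].$$

***Theorem 2.*** *Train a one-hidden-layer tanh network without biases by BP, DFA or mistake-gated DRTP, with the random initialization and layerwise schedule of Section 4, which do not depend on $u$. The width, the number of examples and the output weights are polynomially bounded in $d$. For every $u$, with probability $1-O(d^{-1/2})$, the final loss and classification error on $D_u$ are $O(d^{-1/2})$.*

*Moreover, the same guarantee is achieved with a frozen random hidden layer, using $d^{O(d)}$ units and examples.*

Freezing the hidden layer is itself an unlocked rule, so Theorem 1 is tight up to the constant in the exponent. On this task, the best unlocked rule and shallow learning both cost $d^{\Theta(d)}$.

### 2.5. Depth does not help noisy full-batch DRTP in tanh networks without biases

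In a network of any depth, the full-batch DRTP update direction for the weight from unit $i$ to hidden unit $j$ is

$$\Gamma_{ji}=\mathbb E_{D_u}\big[B_{j,y}\tanh'(z_j)\,o_i\big],$$

where $o_i$ is the output of unit $i$ or an input coordinate. In *noisy full-batch training*, the optimizer receives each $\Gamma_{ji}$ with independent $\mathcal N(0,\varsigma^2)$ noise at each step. It sets the hidden weights to any function of the values received so far and of its own randomness. This includes momentum and Adam.

***Theorem 3.*** *Let $u$ be uniform on the unit sphere and independent of the initialization, the feedback weights and the optimizer. Consider a tanh network of any depth, with no hidden biases, $P$ hidden parameters and feedback weights in $[-1,1]$. Train it by noisy full-batch DRTP for $T$ steps, where $P,T,1/\varsigma\le d^{d/20}$. With probability at least $1-d^{-d/7}$, at every step and for every output layer with $\|c\|_1\le d^{d/20}$,*

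$$J(F)\ge\log2-\frac2d .$$

*For sDFA, the same holds with trainable hidden biases.*

Theorem 2 also holds for full-batch updates with $\varsigma=d^{-d/20}$. In that setting, DFA with one hidden layer learns a task that bias-free DRTP cannot learn efficiently at any depth.

## 3. Discussion

Frenkel et al. [5] attribute the gap between DRTP and DFA to the missing error magnitude. Theorems 1 and 2 show that, with one hidden layer, this magnitude can be needed for the current example. It determines how examples are weighted against each other, and on $D_u$ the useful direction appears only through this weighting. Past errors cannot replace it, whereas one timely bit can.

The results also bear on layerwise classifiers [17], which remain locked at the scale of a layer. Some exchange of information about the current example, or some departure from (1), is needed to learn this task efficiently with one hidden layer. Lateral connections, stored inputs, momentum, coordinatewise learning rates and repeated examples all fall outside Theorem 1.

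The separation has three limitations. The task is synthetic, and the polynomial in Theorem 2 has a very large degree, so we make no prediction about image benchmarks. The lower bounds concern the cross-entropy, which is the loss trained in [5], and we do not prove that the thresholded classifier has chance-level accuracy. Finally, we leave open the case of deep DRTP networks with hidden biases or small minibatches.

## 4. Materials and Methods

**Conventions.** The symbol $\varepsilon$ denotes a quantity bounded by $d^{-d/2+o(d)}$, which may change from line to line. A quantity is *negligible* if it is $e^{-\Omega(d)}$. All estimates are uniform in $u$ and in the learning rule. We write $X=(a,v)$. For $\omega\in\mathbb R^{4d}$, $R(\omega)$ denotes $R$ applied to the first $3d$ coordinates. We also set

$$\nu=\frac1d\,\mathbb E_\mu|R|,\qquad \kappa=\mathbb E_\mu[\ell\psi],\qquad \gamma=\frac{p\kappa}{2\sqrt e\,d}.$$

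**Initialization for Theorem 2.** Let $s=d^{-50}$, $m=s^{-20}$ and $M=m^2$. These exponents have not been optimized. The output weights start at zero. The hidden weights are $w_j=(w_{j0},s\omega_j)$, with $w_{j0}$ uniform on $[-M,M]$ and $\omega_j\sim\mathcal N(0,I_{4d})$. The feedback weights are uniform on $[-1,1]$. All these variables are independent.

**Training schedule.** The output layer always follows the loss gradient. Training has three phases.

| Phase | Layer updated | Steps | Minibatch size | Learning rate |
|---|---|---|---|---|
| 1 | output | 1 | $m^2$ | $\eta_1=d^2/(2\nu s^7mp)$ |
| 2 | hidden | 1 | $m^2$ | $\eta_2=M/(d\gamma)$ |
| 3 | output | uniform in $\{0,\dots,T-1\}$ | 1 | $\eta_3=1/(md)$ |

Here $T=\lceil md^2(\eta_1\sqrt m+d^4)^2\rceil$. For BP, $\eta_2$ is divided by $c_*=\eta_1p\nu s^3/\sqrt d$, the scale of the output weights after phase 1.

## Supplementary Note 1. Properties of the task

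In this note, $g$ is a standard Gaussian variable.

***Lemma 1.*** *Let $\Psi$ be holomorphic near the strip $|\operatorname{Im}\zeta|\le1$. Suppose that $|\Psi(\zeta)|\le Q(\operatorname{Re}\zeta)$ on the strip, where $Q$ has polynomial growth. For all $b\in\mathbb R$ and $\lambda\ge d^{-1/2}$,*

$$\big|\mathbb E[h(b+\lambda g)\Psi(g)]\big|\le3e^{-d^{5/2}}\,\mathbb E\,Q(g).$$

*Proof.* Moving the integration contour to $\operatorname{Im}\zeta=\operatorname{sign}t$ gives

$$|\mathbb E[e^{itg}\Psi(g)]|\le e^{1/2-|t|}\,\mathbb E\,Q(g).$$

The series $h(\xi)=\frac4\pi\sum_{k\text{ odd}}\sin(kd^3\xi)/k$ has uniformly bounded partial sums, so it can be integrated term by term. Its frequencies in $g$ are $kd^3\lambda\ge kd^{5/2}$. The result follows since $4\sqrt e/\pi<3$. ∎

***Lemma 2.*** *Under $\mu$, the following hold.*

*(a) For every $w\in\mathbb R^{3d}$, $\ \mathbb E\,\big|\mathbb E[\psi\mid w\cdot a]\big|\le\varepsilon$.*

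*(b) $\kappa\ge d^{-3/2}/2$, and hence $\gamma\ge d^{-9}$.*

*(c) $\mathbb E[\ell X]=0$ and $\mathbb E[\ell\,(\omega\cdot X)^3]=6\nu R(\omega)$, where $\nu\sim\sqrt{2/(\pi d)}$.*

*Proof.* (a) Let $\Pi$ be the projector onto a hyperplane of $\mathbb R^d$ orthogonal to the first block of $w$, and let $S=\operatorname{diag}(a_3)$. The variables $(I-\Pi)a_1$, $a_2$ and $a_3$ determine $w\cdot a$. Given these variables, the expectation of $e^{idR}$ has modulus $\exp(-d^2\|\Pi Sa_2\|^2/2)$. The average of this modulus over $a_2$ is $\det(I+d^2S\Pi S)^{-1/2}$.

The positive semidefinite matrix $S\Pi S$ is a rank-one perturbation of $S^2$. By eigenvalue interlacing, the determinant is at least the product of the numbers $1+d^2a_{3i}^2$ with the largest one omitted. Summing over the possible omitted indices bounds the quantity in (a) by $d\,\theta^{d-1}$, where

$$\theta=\mathbb E(1+d^2g^2)^{-1/2}\le\big(\mathbb E(1+d^2g^2)^{-1}\big)^{1/2}\le(2/d)^{1/2}.$$

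(b) Let $\varphi(t)=\mathbb E\sin(t|g|)$. Integration by parts gives $\varphi'=\sqrt{2/\pi}-t\varphi$. Hence, for $t>0$,

$$\varphi(t)=\sqrt{2/\pi}\;e^{-t^2/2}\int_0^te^{z^2/2}\,dz\ \ge\ \sqrt{2/\pi}\;\frac{1-e^{-t^2/2}}{t}.$$

Conditioning on $a_2,a_3$ gives $\kappa=\mathbb E\,\varphi(d\|a_2\odot a_3\|)$, where $\odot$ is the elementwise product. The claim follows because $\|a_2\odot a_3\|/\sqrt d\to1$ in probability.

(c) Both $\mu$ and $\ell$ are invariant under negating one coordinate of $v$, or two coordinates of a triple $(a_{1i},a_{2i},a_{3i})$. The only monomials of degree 1 or 3 that are invariant under all these flips are the products $a_{1i}a_{2i}a_{3i}$. By symmetry, each has correlation $\mathbb E|R|/d$ with $\ell$. Finally, $\mathbb E|R|=\sqrt{2/\pi}\,\mathbb E\|a_2\odot a_3\|\sim\sqrt{2d/\pi}$. ∎

***Lemma 3.*** *If $\mathbb E_\mu[h(\xi)F]\le1/d$, then $J(F)\ge\log2-2/d$.*

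*Proof.* We have $q_u\ge1-2/d$ and $\log(1+e^{-z})\ge\log2-z/2$. Since the loss is nonnegative,

$$J(F)\ge\Big(1-\frac2d\Big)\Big(\log2-\frac1{2d}\Big)\ge\log2-\frac2d .\qquad∎$$

We will also use the following consequence of (2), valid for any integrable $\phi$:

$$\mathbb E_{D_u}[y\phi]=\frac1d\,\mathbb E_\mu[\ell\phi]+\mathbb E_\mu[\chi_u\phi],\qquad \chi_u=h(\xi)\Big(1+\frac{\psi\sin\xi}{d}\Big).\tag{3}$$

## Supplementary Note 2. Detailed proof of the lower bound for unlocked rules

***Potential.*** For a hidden unit, let $w_v$ be the block of weights acting on $v$. Define its overlap as $r=u\cdot w_v/\|w_v\|$, with $r=0$ if $w_v=0$. Set

$$G(r)=\int_0^r(1-t^2)^{-(d-1)/2}\int_0^t(1-z^2)^{(d-3)/2}\,dz\,dt,\qquad \rho=\sqrt{1-1/d},\qquad H=G(\rho).$$

The function $G$ is even, nonnegative and increasing in $|r|$, with $G(\pm1)=\infty$. It extends holomorphically to the unit disc, where integration along a radius gives

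$$|G(\zeta)|\le\Big(\frac{2}{1-|\zeta|^2}\Big)^{d/2}.\tag{4}$$

The interval $[\sqrt{1-2/d},\rho]$ has length at least $1/(2d)$. For $t$ in this interval, the inner integral is at least $1/(2\sqrt d)$ and the outer factor is at least $(d/2)^{(d-1)/2}$. Therefore $1/H\le\varepsilon$.

An *isotropic step* from a unit vector $\hat w$ is a random unit vector whose law is invariant under the rotations that fix $\hat w$.

***Lemma 4.*** *Every isotropic step $\hat w'$ from $\hat w\ne\pm u$ satisfies $\mathbb E\,G(u\cdot\hat w')\le G(u\cdot\hat w)+2$. In particular, a uniform unit vector $u'$ satisfies $\mathbb E\,G(u\cdot u')\le2$.*

*Proof.* Condition on the angle $\vartheta$ between $\hat w$ and $\hat w'$. Since $G$ is even, we may assume $\vartheta\le\pi/2$. Run Brownian motion on the sphere from $\hat w$, with the spherical Laplacian as its generator, until the first time $\tau$ at which it is at angle $\vartheta$ from $\hat w$. By symmetry, its final position has the law of $\hat w'$. The radial equation for the mean exit time gives

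$$\mathbb E\,\tau=\int_0^\vartheta(\sin t)^{2-d}\int_0^t(\sin z)^{d-2}\,dz\,dt\le\int_0^{\pi/2}t\,dt<2 .$$

Away from $\pm u$, which the motion never hits, the Laplacian of $\hat w\mapsto G(u\cdot\hat w)$ is

$$(1-r^2)G''(r)-(d-1)rG'(r)=1.$$

Apply Dynkin's formula outside shrinking neighborhoods of $\pm u$, and then Fatou's lemma. This gives $\mathbb E\,G(u\cdot\hat w')\le G(u\cdot\hat w)+\mathbb E\,\tau$. For the last claim, a uniform unit vector is an isotropic step from any $\hat w$ orthogonal to $u$. ∎

***Lemma 5.*** *Condition on the history, including $u$, and consider a unit with $|r|<\rho$. After an update (1) with $n\le d^d$ examples, its overlap $r'$ satisfies*

$$\mathbb E\min\{G(r'),H\}\le G(r)+3+nH\varepsilon .$$

*Proof.* We compare $D_u$ with two simpler laws. The law $D'$ is obtained by deleting the last term of (2). Under $D^0$, the label is uniform, $a$ has conditional density $1+y\ell/d$ with respect to the Gaussian law, and $(x_0,v)$ is independent of $(y,a)$ and distributed as under $\mu$. The density of $D'$ with respect to $D^0$ is $1+yh(\xi)$. We denote the corresponding minibatch expectations by $\mathbb E'$ and $\mathbb E^0$.

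*Removing the hint.* The overlap $r'$ depends on each example only through $(y,x_0,w_a\cdot a,v)$, where $w_a$ is the block of weights acting on $a$. By Lemma 2(a), the laws of this tuple under $D_u$ and $D'$ are within $\varepsilon$ in total variation. Replacing $D_u$ by $D'$ therefore changes the expectation by at most $nH\varepsilon$.

*The step under $D^0$.* Let $\hat w=w_v/\|w_v\|$, or any unit vector orthogonal to $u$ if $w_v=0$. Write

$$u=r\hat w+\lambda\hat e,\qquad v^{(i)}=v_i^\parallel\hat w+g_i\hat e+v_i^\perp .$$

Here $\hat e$ is a unit vector orthogonal to $\hat w$, the vector $v_i^\perp$ is orthogonal to both, and $\lambda=\sqrt{1-r^2}>d^{-1/2}$.

The variables $\mathcal O=(y^{(i)},x_0^{(i)},a^{(i)},v_i^\parallel)_{i\le n}$ determine the coefficients $\alpha$ and $\delta=(\delta_i)_{i\le n}$ of the unit. If $\delta=0$, then $r'$ is determined by $\mathcal O$ and $|r'|\le|r|$. Otherwise, the new block of weights is $\|\delta\|(A\hat w+\bar g\hat e+\bar v)$, where $A$ is determined by $\mathcal O$ and

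$$\bar g=\sum_i\frac{\delta_ig_i}{\|\delta\|},\qquad \bar v=\sum_i\frac{\delta_iv_i^\perp}{\|\delta\|}.$$

With $V=\|\bar v\|^2$, this gives

$$r'=\frac{Ar+\lambda\bar g}{\sqrt{A^2+\bar g^2+V}}.\tag{5}$$

Under $D^0$ and given $\mathcal O$, the vector $\bar g\hat e+\bar v$ is standard Gaussian on $\hat w^\perp$. The new direction is thus an isotropic step, and Lemma 4 gives $\mathbb E^0G(r')\le G(r)+2$.

Under both $D^0$ and $D'$, the vectors $v_i^\perp$ are Gaussian and independent of $\mathcal O$ and of the $g_i$. Given $\delta\ne0$, the variable $V$ is therefore $\chi^2_{d-2}$, and

$$\Pr(\chi^2_{d-2}<3)\le\frac{(3/2)^{d/2-1}}{\Gamma(d/2)}\le\varepsilon .$$

Let $Z=0$ when $\delta\ne0$ and $V<3$, and let $Z=G(r')$ otherwise. Then $\mathbb E'\min\{G(r'),H\}\le\mathbb E'Z+H\varepsilon$ and $\mathbb E^0Z\le G(r)+2$. It remains to show that $|\mathbb E'Z-\mathbb E^0Z|\le1$.

*Restoring the labels.* Suppose $V\ge3$, and replace $\bar g$ in (5) by a complex number with real part $t$ and imaginary part in $[-1,1]$. The radicand has real part at least $A^2+t^2+V-1>0$, so $r'$ is holomorphic near this strip. Put $U=A\lambda-rt$. The squared modulus of the numerator is at most $A^2+t^2-U^2+1$, and $A^2\le2d(U^2+t^2)$. Hence $|r'|<1$ and

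$$\frac1{1-|r'|^2}\le\frac{A^2+t^2+V-1}{U^2+V-2}\le3d(1+t^2).$$

We have $|\delta_i|\le\|\delta\|$ and $\bar g^2\le\sum_ig_i^2$. By (4), $Z$ thus satisfies the hypothesis of Lemma 1 as a function of any single $g_k$, with

$$Q=\Big(6d\big(1+\textstyle\sum_ig_i^2\big)\Big)^{d/2}.$$

The same bound holds when $\delta=0$ or $V<3$, where $Z$ does not depend on $g_k$.

Let $\xi_i=rv_i^\parallel+\lambda g_i$. Telescoping the product of the densities gives

$$\mathbb E'Z-\mathbb E^0Z=\sum_{k=1}^n\mathbb E^0\Big[Z\,y^{(k)}h(\xi_k)\prod_{i<k}\big(1+y^{(i)}h(\xi_i)\big)\Big].$$

In the $k$-th term, integrate first over $g_k$ and apply Lemma 1. The resulting bound does not depend on the labels. The remaining product is nonnegative, and its average over the labels is 1. Since $\|\chi_n^2\|_{L^d}\le n+2d$, we obtain

$$|\mathbb E'Z-\mathbb E^0Z|\le3n\,e^{-d^{5/2}}\big(6d(1+n+2d)\big)^{d/2}\le e^{-d^{5/2}+O(d^2\log d)}\le1 .\qquad∎$$

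***Proof of Theorem 1.*** Fix a unit, and stop its overlap process at the first step where $|r|\ge\rho$. At initialization, $\mathbb E\,G(r)\le2$ by Lemma 4. There are at most $N$ steps, and the minibatch sizes sum to $N$. By Lemma 5, the final stopped value of $\min\{G(r),H\}$ has expectation at most $2+3N+NH\varepsilon$. Markov's inequality yields

$$\Pr\big(|r|\ge\rho\text{ at some step}\big)\le\frac{2+3N}{H}+N\varepsilon\le(N+1)\,d^{-d/2+o(d)} .$$

A union bound shows that all units have $|r|<\rho$ at all steps, except with probability at most $d^{-d/6+o(d)}\le d^{-d/7}$.

Consider such a unit. Under $\mu$ and given $(x_0,a,w_v\cdot v)$, the variable $\xi$ is Gaussian with standard deviation at least $d^{-1/2}$. Lemma 1 with $\Psi=1$ gives

$$\big|\mathbb E_\mu[h(\xi)f(z_j)]\big|\le3e^{-d^{5/2}}\,\mathbb E_\mu|f(z_j)|$$

for every bias. Since $\mathbb E_\mu h(\xi)=0$, we have $\mathbb E_\mu[h(\xi)F]\le3e^{d^2-d^{5/2}}\le1/d$. Lemma 3 concludes the proof. ∎

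## Supplementary Note 3. Detailed proof of learning with timely feedback

Let $\xi_k=k\pi/d^3$ denote the jumps of $h$, and let $L=\lceil d^{7/2}\rceil$. A unit *fits* the integer $k$ if its weight vector satisfies

$$\|w/A-(-\xi_k,0,u)\|\le d^{-11}\quad\text{for some }A\ge d^{11}.$$

***Lemma 6.*** *If every $k$ with $|k|\le L$ is fitted by a tanh unit, there are output weights $c^\star$ with $\|c^\star\|_1\le d^4$ and loss $O(1/d)$.*

*Proof.* For each $k$, give output weight $(-1)^k\log d$ to one unit that fits $k$. Give weight zero to the other units. Consider the event that $x_0\ne0$, $\|x\|\le d$, $|\xi|\le\sqrt d$, and $\xi$ is at distance at least $d^{-9}$ from every jump. Its complement has probability $O(d^{-6})$.

On this event, the unit chosen for $k$ outputs $\operatorname{sign}(\xi-x_0\xi_k)$ up to a negligible error. For both values of $x_0$,

$$\sum_{|k|\le L}(-1)^k\operatorname{sign}(\xi-x_0\xi_k)=h(\xi),$$

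because the two sides agree on $(0,\xi_1)$ and have the same jumps in this range. The loss is thus $O(1/d)$ on the event. Elsewhere it is at most $1+d^4$. ∎

***Proof of Theorem 2.*** With probability $1-O(1/d)$, every unit has $|w_{j0}|\ge d$ and $\|\omega_j\|\le d$. We work on this event. When $x_0\ne0$, the initial units are saturated: $\tanh z_j=x_0\operatorname{sign}w_{j0}$ and $\tanh'z_j=0$, up to errors that are negligible in mean square. Since $x_0$ is symmetric and independent of $(X,y)$, these examples contribute negligibly to the expected updates of phases 1 and 2.

*Phase 1 makes the network predict $\ell$.* Initially $\mathrm{err}=y/2$, so $c_j$ becomes $\eta_1/2$ times the minibatch average of $y\tanh z_j$. Define

$$C(\omega)=\mathbb E_\mu[\ell\tanh(s\,\omega\cdot X)],\qquad \Lambda=\frac{\eta_1p}{2d}.$$

Apply (3) to $\phi=\tanh(s\,\omega_j\cdot X)$. The term in $\chi_u$ is negligible by Lemma 1 in the variable $\xi$, because $s\|\omega_j\|\le1$ and $|\tanh|\le2$ on the strip. Hoeffding's inequality then gives, with probability $1-O(1/d)$,

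$$c_j=\Lambda\big(C(\omega_j)+O(s^8)\big)\quad\text{for all }j.\tag{6}$$

For real $z$, we have $|\tanh z-z|\le|z|^3$ and $|\tanh z-z+z^3/3|\le|z|^5$. Lemma 2(c) therefore gives

$$C(\omega)=O(s^3\|\omega\|^3),\qquad C(\omega)=-2\nu s^3R(\omega)+O(s^5\|\omega\|^5).\tag{7}$$

The function $C$ is invariant under the sign flips used in Lemma 2(c), so $\mathbb E_\omega[C(\omega)\,\omega]=0$ for a standard Gaussian $\omega$. Moreover, $\mathbb E_\omega[R(\omega)(\omega\cdot X)^3]=6R(a)$. Expanding tanh once more, we find for $\|X\|\le d$ that

$$K(X):=\mathbb E_\omega\big[C(\omega)\tanh(s\,\omega\cdot X)\big]=4\nu s^6R(a)+O(s^8d^7).$$

For each $X$, the average $\frac1m\sum_jC(\omega_j)\tanh(s\,\omega_j\cdot X)$ has mean $K(X)$ and variance at most $1/m=s^{20}$ over the unconditioned initialization. Apply Markov's inequality twice. With probability at least $1-1/d$, this average is within $s^8$ of $K(X)$, except on a set of inputs of $D_u$-probability at most $ds^4$.

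The choice of $\eta_1$ gives $4\nu s^6m\Lambda=d/s$. For $x_0=0$, outside a set of values of $X$ of probability $O(s)$, we thus have

$$F(x)=\frac ds\big(R(a)+O(s^2d^8)\big).$$

Under $\mu$ and given $a_2,a_3$, the variable $R$ is Gaussian, with variance at least 1 except with negligible probability. Since $q_u\le2$, it follows that $\Pr(|R|<s)=O(s)$. Consequently,

$$\Pr\big(\ell F(x)<d/2\ \big|\ x_0=0\big)=O(s).\tag{8}$$

*Phase 2 turns the hidden weights toward $u$.* For BP, divide $g_j$ by $c_*$, as prescribed by its learning rate. Define

$$(\beta_j,\beta_j')=\begin{cases}\big(-R(\omega_j)/\sqrt d,\ 0\big)&\text{for BP},\\ (B_j,\ 0)&\text{for DFA},\\ \tfrac12\big(B_{j,+}-B_{j,-},\ B_{j,+}+B_{j,-}\big)&\text{for gated DRTP}.\end{cases}$$

By (6) and (7), BP has $c_j/c_*=\beta_j+O(s)$. In all three cases, the $\beta_j$ are i.i.d. and independent of the $w_{j0}$. The probability that $\beta_j\in[-1,-1/2]$ is bounded below by a positive constant; for BP this follows from the central limit theorem. We only need to follow the units with $\beta_j$ in this interval.

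For these units, $|g_j|\le2$. For $x_0=0$ and outside the exceptional set in (8),

$$g_j=\tfrac12(\beta_j'+\beta_jy)(1-y\ell)+O(s)=\tfrac12\big(\beta_j'-\beta_j'y\ell+\beta_jy-\beta_j\ell\big)+O(s).$$

We now compute the correlation of each term with $X$ under $D_u$. The functions $q_u$ and $y\ell$ are even in $X$, so $\mathbb E[X]=\mathbb E[y\ell X]=0$. By (3) and Lemmas 1 and 2(c), $\mathbb E[yX]$ is negligible. Finally, (2) gives, up to a negligible error,

$$\mathbb E[\ell X]=\frac1d\,\mathbb E_\mu[\ell\psi\sin(\xi)X]=\frac{\kappa}{\sqrt e\,d}\,(0,u),$$

where we used $\mathbb E_\mu[\xi\sin\xi]=e^{-1/2}$.

By the Cauchy–Schwarz inequality, the exceptional set contributes $O(\sqrt{sd})$ to the expected update. Replacing $\tanh'z_j$ by 1 when $x_0=0$ causes a smaller error, since $0\le1-\tanh'z\le z^2$. Therefore

$$\mathbb E\big[g_j\tanh'(z_j)\,x\big]=-\beta_j\gamma\,(0,0,u)+O(\sqrt{sd})$$

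in Euclidean norm. Each minibatch average has mean squared error $O(d/m^2)$. By Chebyshev's inequality and a union bound, all these averages are within $s$ of their expectations with probability $1-O(1/d)$.

Let $\theta_j=d\,w_{j0}/M$, which is uniform on $[-d,d]$. Since $\gamma\ge d^{-9}$, the updated weights are

$$w_j=\frac Md\Big((\theta_j,\,0,\,-\beta_ju)+O(d^{-12})\Big).$$

Such a unit fits $k$, with $A=M|\beta_j|/d$, whenever $|\theta_j-\beta_j\xi_k|\le d^{-12}$. For each $|k|\le L$, the conditions on $(\beta_j,\theta_j)$ hold independently across units, with probability $\Omega(d^{-13})$. Except with negligible probability, they are met by some unit for every such $k$. Altogether, the hypothesis of Lemma 6 holds with probability $1-O(1/d)$.

*Phase 3 fits the output layer.* The loss is convex in $c$, and its stochastic gradients have squared norm at most $m$. The standard bound for stochastic gradient descent [18, Chapter 14] states that

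$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,J(c^t)\le J(c^\star)+\frac{\|c^0-c^\star\|^2}{2\eta_3T}+\frac{\eta_3m}{2}.\tag{9}$$

Here $\|c^0\|\le\eta_1\sqrt m$, so the right-hand side is $O(1/d)$. By Markov's inequality, the loss at the random stopping time is at most $d^{-1/2}$ with probability $1-O(d^{-1/2})$. The classification error is at most $J/\log2$. Each output weight is at most $\eta_1+\eta_3T$ in absolute value, which is polynomial in $d$.

With full-batch updates and noise $\varsigma=d^{-d/20}$, the sampling errors of phases 1 and 2 become negligible, and the last term of (9) at most doubles. The conclusion is unchanged.

*Frozen hidden layer.* Draw $m=d^{13d}$ independent units $w_j=d^{11}(\theta_j,0,u_j)$, with $\theta_j$ uniform on $[-d,d]$ and $u_j$ independently uniform on the sphere. A spherical cap of Euclidean radius $t\le1$ has measure at least $(t/3)^d$, so each unit fits a given $k$ with probability at least $d^{-12d}$. The hypothesis of Lemma 6 thus fails with negligible probability. Applying (9) with $c^0=0$, $\eta_3=1/(md)$ and $T=md^{10}$ proves the last claim. ∎

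## Supplementary Note 4. Detailed proof of the lower bound at arbitrary depth

We show that the hidden layers see the task only through correlations with the label. Such access is known to be restrictive when the input distribution is unknown [19]. We then compare training with a run that does not depend on $u$, following the method of [12, 20]. Inner products and norms in this note are those of $L^2(\mu)$.

***Lemma 7.*** *Let $k_u$ be either $\chi_u$ or $h(u\cdot v)$. For uniform $u$ and every fixed $\phi$, $\ \mathbb E_u\langle k_u,\phi\rangle^2\le\varepsilon\|\phi\|^2$.*

*Proof.* Suppose first that $|u\cdot u'|<\rho$. Given $a$ and $u'\cdot v$, the variable $u\cdot v$ is Gaussian with standard deviation in $[d^{-1/2},1]$. Lemma 1 then gives $|\langle k_u,k_{u'}\rangle|\le12e^{-d^{5/2}}$.

In all other cases, the inner product is at most 4 in absolute value. By Lemma 4, these cases have probability at most $2/H$ over a uniform $u'$. Hence $\sup_u\mathbb E_{u'}|\langle k_u,k_{u'}\rangle|\le\varepsilon$.

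Let $\mathcal A$ be the operator that maps $\phi$ to the function $u\mapsto\langle k_u,\phi\rangle$. The operator $\mathcal A\mathcal A^*$ has the symmetric kernel $\langle k_u,k_{u'}\rangle$, so the Schur test gives $\|\mathcal A\|^2\le\varepsilon$. ∎

***Proof of Theorem 3.*** Write $B_{j,y}=\beta_j'+\beta_jy$, where $|\beta_j|\le1$. Let $\phi_{ji}=\tanh'(z_j)\,o_i$, so that $\|\phi_{ji}\|\le1$.

Without biases, every pre-activation and every activation is an odd function of $x$. Since $\tanh'$ is even, $\phi_{ji}$ is odd. The input law is invariant under $x\mapsto-x$, so $\mathbb E_{D_u}\phi_{ji}=0$. Equation (3) now gives

$$\Gamma_{ji}=\frac{\beta_j}{d}\langle\ell,\phi_{ji}\rangle+\beta_j\langle\chi_u,\phi_{ji}\rangle .\tag{10}$$

For sDFA, $\beta_j'=0$, so (10) holds without using oddness. It then also covers the biases, with $o_i=1$.

Define a reference run by deleting the last term of (10) at every step. This run is independent of $u$. Let $\mathbb P^0$ and $\mathbb P$ be the joint laws of $u$, the algorithm's randomness and the noisy values received, in the reference and actual runs respectively. Put $S=d^{d/20}$. The chain rule for relative entropy and Lemma 7 give

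$$\mathrm{KL}(\mathbb P^0\,\|\,\mathbb P)=\sum_{t<T}\sum_{j,i}\frac{\mathbb E^0\big[\beta_j^2\langle\chi_u,\phi^t_{ji}\rangle^2\big]}{2\varsigma^2}\le S^4\varepsilon .$$

By Pinsker's inequality, the two laws are within $d^{-3d/20+o(d)}$ in total variation.

In the reference run, Lemma 7 and Markov's inequality show that all hidden activations $o_j$ satisfy

$$|\langle h(\xi),o_j\rangle|\le\frac1{dS}$$

at all steps, except with probability $(T+1)P(dS)^2\varepsilon\le d^{-3d/10+o(d)}$. The same event therefore holds in the actual run with probability at least $1-d^{-d/7}$. On this event, every output layer with $\|c\|_1\le S$ satisfies $\mathbb E_\mu[h(\xi)F]\le1/d$, and Lemma 3 concludes the proof. ∎
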